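# The Optimal Margins and the Optimal Kernels of Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monomials are linearly separable on the Boolean cube, but the cube is not their best embedding. We ask which kernel gives this concept class the largest margin. For arbitrary half spaces we show that the optimal margin of the monomials over $n$ variables is exactly $2/\sqrt{n(n+3)}$. It is attained by only one kernel, which is quadratic. For homogeneous half spaces the optimal margin lies between $\sqrt2/(n+1)$ and $\sqrt2/(n-\frac1{12})$. Here degree four is necessary: after symmetrization, all asymptotically optimal kernels approach $\frac14(1+\langle x,x'\rangle^2/n^2)^2$. We also obtain exact margins for monomials of bounded length and for attributes with several values. For monotone monomials, that is, for set disjointness, we locate the leading constant between $64/41$ and $27/16$.

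**Keywords:** Maximal margins, monomials, polynomial kernels, Fourier expansion

## 1. Introduction

A maximal margin classifier maps instances into a Euclidean space, usually by means of a kernel, and separates them there by a hyperplane. Its guarantees depend on the margin, so one would like to know the best embedding of a given concept class. This is known for few classes. Forster, Schmitt, Simon and Suttorp (2003) found it for singletons and half intervals, using the singular value decomposition. They also showed that this method gives an exponentially small margin for monomials over $n$ variables. For this class they gave a linear embedding with thresholds and margin $1/n$, and an upper bound of $1/\sqrt{n+1}$ for homogeneous half spaces.

The order of magnitude follows from later work in communication complexity. Braverman and Moitra (2013) proved that deciding set disjointness with success probability $\frac12+\varepsilon$ takes $\Omega(\varepsilon n)$ bits (see also Göös and Watson, 2016). An embedding with margin $\gamma$ yields a protocol of constant length with $\varepsilon=\Omega(\gamma)$ (see Linial and Shraibman, 2009). Since the disjointness matrix is a submatrix of the matrix of monomials, the optimal margin is $\Theta(1/n)$.

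This argument says nothing about the optimal embedding itself. *Which kernel is the best one for monomials?* The linear kernel is an obvious candidate, because every monomial already is a half space. Kernels of high degree are candidates too, because the monomials of length $n$ are singletons and have constant margin under such kernels. To our knowledge the question has not been considered, and both guesses turn out to be wrong.

For half spaces with arbitrary thresholds we prove that the optimal margin is

$$\gamma_{\rm aff}(\mathrm{MONOMIALS}_n)=\frac{2}{\sqrt{n(n+3)}}\ . \tag{1}$$

For $n\ge2$ the optimal kernel is unique and has degree two. For homogeneous half spaces we prove that for all $n\ge1$

$$\frac{\sqrt2}{n+1}\le\gamma_{\rm hom}(\mathrm{MONOMIALS}_n)\le\frac{\sqrt2}{n-\frac1{12}}\ , \tag{2}$$

and that the constant $\sqrt2$ requires features of degree four. By Novikoff's Theorem (Novikoff, 1962), the Perceptron algorithm with our quartic kernel makes at most $(n+1)^2/2$ mistakes on any monomial. The linear embedding gives the bound $(2n-1)^2$.

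Our upper bounds hold for all embeddings and do not use communication complexity. They reduce the problem to linear inequalities in $n+1$ spectral weights. Reductions of this kind go back to Delsarte (1973), and Kothari and Livni (2019) used one to optimize over kernels on the cube. Comparing inputs with no violated literal to inputs with exactly one is familiar from lower bounds for disjointness (Razborov, 1992). Khardon and Servedio (2005) studied maximal margin algorithms with particular Boolean kernels. Bangachev, Bresler, Kogan and Polyanskiy (2026) found the leading constant of the optimal margin for the class of $k$-element subsets of a large set.

Section 2 introduces notation, and Section 3 proves the inequality behind the upper bounds in (1) and (2). Sections 4 and 5 contain the proofs of (1) and (2) and the results for monomials of bounded length. Section 6 shows that the optimal kernels are unique. Section 7 treats a family of classes that contains both singletons and monomials. Section 8 deals with monotone monomials, where our bounds do not meet.

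## 2. Notation and Preliminaries

We represent a concept class by a matrix $M\in\{-1,1\}^{X\times Y}$ whose rows are the instances and whose columns are the concepts. All vector norms are Euclidean.

DEFINITION 2.1. *An embedding of $M$ with margin $\gamma>0$ consists of vectors $u_x$, $v_y$ in the unit ball of some Euclidean space and thresholds $\theta_y\in\mathbb R$ such that*

$$M_{xy}\,(\langle u_x,v_y\rangle-\theta_y)\ge\gamma\qquad\text{for all }x\in X,\ y\in Y\ .$$

*It is homogeneous if all thresholds are zero. Its kernel is the function $(x,x')\mapsto\langle u_x,u_{x'}\rangle$. We write $\gamma_{\rm aff}(M)$ for the optimal margin of all embeddings and $\gamma_{\rm hom}(M)$ for that of the homogeneous ones.*

The factorization norm $\|F\|_{\gamma_2}$ of a real matrix $F$ is the minimum of $\max_x\|a_x\|\cdot\max_y\|b_y\|$ over all representations $F_{xy}=\langle a_x,b_y\rangle$. Scaling these vectors into the unit ball shows that

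$$\gamma_{\rm hom}(M)\ge1/\|F\|_{\gamma_2}\qquad\text{if }M_{xy}F_{xy}\ge1\text{ for all }x,y\ . \tag{3}$$

A monomial of length $l$ is a pair $m=(I,\sigma)$ with $I\subseteq\{1,\dots,n\}$, $|I|=l$ and $\sigma\in\{-1,1\}^I$. We extend $\sigma$ by zeros outside $I$. An instance $x\in\{-1,1\}^n$ satisfies $m$ if $x_i=\sigma_i$ for all $i\in I$. The matrix $\mathrm{MONOMIALS}_{n,k}$ has a column for each monomial of length at most $k$, with entry $1$ at the satisfying instances. We omit $k$ if $k=n$.

For a fixed monomial, let $e_j$ be the $j$th elementary symmetric polynomial in the numbers $\sigma_ix_i$, $i\in I$, and let $s=1+e_1$. Then $s=l+1$ if $x$ satisfies $m$, and $|s|\le l-1$ otherwise. The sums $e_1+e_2$ and $e_3+e_4$ are the second and fourth elementary symmetric polynomials in the $l+1$ signs $1,(\sigma_ix_i)_{i\in I}$. Newton's identities therefore give

$$e_1+e_2=\frac{s^2-l-1}{2}\ ,\qquad e_3+e_4=\frac{s^4-(6l-2)s^2+3(l^2-1)}{24}\ . \tag{4}$$

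Let $x^S=\prod_{i\in S}x_i$. The points of an embedding have a Fourier expansion $u_x=\sum_Sx^S\hat u_S$ with vector coefficients (see O'Donnell, 2014). We call

$$w_j=\sum_{|S|=j}\|\hat u_S\|^2\ ,\qquad j=0,\dots,n\ ,$$

the *weights* of the embedding. Parseval's identity gives $\sum_jw_j\le1$.

## 3. An Upper Bound in Terms of the Weights

Each length of monomials imposes linear conditions on the weights.

THEOREM 3.1. *Consider an embedding of $\mathrm{MONOMIALS}_{n,k}$ with margin $\gamma$, and let $0\le l\le k$. Then*

$$(l-c)^2\gamma^2\le\sum_{j=0}^n(j-c)^2\,\frac{\binom lj}{\binom nj}\,w_j \tag{5}$$

*holds for $c=0$. If the embedding is homogeneous, then (5) holds for all $c\in[0,1]$.*

*Proof.* Let $m=(I,\sigma)$ have length $l\ge1$. Let $\mu^+$ be the mean of $u_x$ over the instances that satisfy $m$, and let $\mu^-$ be the mean over those that violate exactly one literal. Then

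$$\mu^+=\sum_{S\subseteq I}\sigma^S\hat u_S\ ,\qquad\mu^-=\sum_{S\subseteq I}\Big(1-\frac{2|S|}l\Big)\sigma^S\hat u_S\ ,$$

and hence

$$d_m:=\Big(\frac l2-c\Big)\mu^+-\frac l2\,\mu^-=\sum_{S\subseteq I}(|S|-c)\,\sigma^S\hat u_S\ .$$

We have $\langle\mu^+,v_m\rangle\ge\theta_m+\gamma$ and $\langle\mu^-,v_m\rangle\le\theta_m-\gamma$. If $c=0$, or if $\theta_m=0$ and $c\le l/2$, it follows that

$$(l-c)\gamma\le\langle d_m,v_m\rangle\le\|d_m\|\ . \tag{6}$$

The mean of $\|d_m\|^2$ over $\sigma$ is $\sum_{S\subseteq I}(|S|-c)^2\|\hat u_S\|^2$. A fixed set of size $j$ lies in a random set $I$ of size $l$ with probability $\binom lj/\binom nj$. So squaring and averaging (6) gives (5).

This covers all cases with $l\ge2$. For $l=1$, the case $c=0$ says that $\gamma^2\le w_1/n$, which implies (5) for every $c$. For $l=0$ and $c=0$ there is nothing to prove. For $l=0$ and a homogeneous embedding, the empty monomial $m$ gives $\gamma\le\langle\hat u_\emptyset,v_m\rangle\le\sqrt{w_0}$, which again implies (5). □

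COROLLARY 3.1. *Every homogeneous embedding of $\mathrm{MONOMIALS}_n$ with margin $\gamma$ satisfies, for all $\lambda,c\in[0,1]$,*

$$\big(\lambda^2n(n-1)+(1-2c)\lambda n+c^2\big)\,\gamma^2\le\sum_{j=0}^n(j-c)^2\lambda^jw_j\ . \tag{7}$$

*Proof.* Average (5) over a binomially distributed $l$ with parameters $n$ and $\lambda$. The mean of $\binom lj$ is $\binom nj\lambda^j$. □

## 4. The Optimal Margins for Arbitrary Half Spaces

The linear embedding of $\mathrm{MONOMIALS}_{n,k}$ is given by $u_x=x/\sqrt n$, $v_m=\sigma/\sqrt k$ and $\theta_m=(l-1)/\sqrt{kn}$. Its margin is $1/\sqrt{kn}$.

For long monomials it pays to add products of two variables. Let $\gamma_n=2/\sqrt{n(n+3)}$, and for $l\ge1$ put

$$u_x=\gamma_n\Big((x_i)_i\,,\ \big(\tfrac{1}{\sqrt2}x_ix_j\big)_{i<j}\Big)\ ,\qquad v_m=\frac1l\Big((\sigma_i)_i\,,\ \big(\sqrt2\,\sigma_i\sigma_j\big)_{i<j}\Big)\ . \tag{8}$$

These are unit vectors, and by (4)

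$$\langle u_x,v_m\rangle=\frac{\gamma_n}l(e_1+e_2)=\frac{\gamma_n}{2l}(s^2-l-1)\ .$$

This equals $\gamma_n(l+1)/2$ if $x$ satisfies $m$, and it is at most $\gamma_n(l-3)/2$ otherwise. The threshold $\gamma_n(l-1)/2$ therefore gives margin $\gamma_n$. For the empty monomial we take $v_m=0$ and $\theta_m=-\gamma_n$.

For every $k$, one of these two embeddings is optimal.

THEOREM 4.1. *For $1\le k\le n$,*

$$\gamma_{\rm aff}(\mathrm{MONOMIALS}_{n,k})=\begin{cases}\dfrac1{\sqrt{kn}}\ ,&k\le\dfrac{n+3}4\ ,\\[3mm]\dfrac2{\sqrt{n(n+3)}}\ ,&k\ge\dfrac{n+3}4\ .\end{cases}$$

*Proof.* Only the upper bounds remain. For $n=1$ the bound $\gamma\le1$ is clear, so let $n\ge2$. Theorem 3.1 gives, for $1\le l\le k$,

$$\gamma^2\le\sum_j\psi_jw_j\ ,\qquad\psi_j=\frac{j^2\binom lj}{l^2\binom nj}\ .$$

Here $\psi_0=0$, $\psi_1=\frac1{ln}$ and $\psi_2=\frac{4(l-1)}{ln(n-1)}$. If $l\le(n+6)/4$ and $2\le j<l$, then

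$$\frac{\psi_{j+1}}{\psi_j}=\Big(1+\frac1j\Big)^2\,\frac{l-j}{n-j}\le\frac94\cdot\frac14\ .$$

For such $l$ we thus have $\psi_j\le\frac9{16}\psi_2$ for all $j\ge3$.

If $k\le(n+3)/4$, take $l=k$. Then $\psi_2\le\psi_1$, and so $\gamma^2\le\psi_1=1/(kn)$.

If $k\ge(n+3)/4$, use the two lengths $1$ and $l=\lceil(n+3)/4\rceil$. They give

$$\gamma^2\le\frac{w_1}n\qquad\text{and}\qquad\gamma^2\le\psi_1w_1+\psi_2(1-w_1)\ . \tag{9}$$

The first bound increases with $w_1$. The second does not increase, because now $\psi_2\ge\psi_1$. Both equal $\gamma_n^2$ at $w_1=4/(n+3)$. Hence $\gamma\le\gamma_n$. □

## 5. The Optimal Margins for Homogeneous Half Spaces

For short monomials, linear functions are again optimal.

THEOREM 5.1. *If $2\le k\le(3-2\sqrt2)\,n$, then*

$$\gamma_{\rm hom}(\mathrm{MONOMIALS}_{n,k})=\frac1{\sqrt{kn}+k-1}\ .$$

*Proof.* For the lower bound, apply (3) to $F_{xm}=\langle x,\sigma\rangle-(l-1)$. By the triangle inequality, $\|F\|_{\gamma_2}\le\sqrt{kn}+k-1$.

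For the upper bound, let $\lambda=k/n$ and $c=\sqrt\lambda/(1+\sqrt\lambda)$. The sequence $(j-c)^2\lambda^j$ equals $c^2$ for $j=0$ and $j=1$. It does not increase afterwards, because $\sqrt\lambda\,\frac{2-c}{1-c}=\sqrt\lambda\,(2+\sqrt\lambda)\le1$. Since $\binom kj/\binom nj\le\lambda^j$, inequality (5) with $l=k$ gives $\gamma\le c/(k-c)$, which is the stated value. □

For the full class, a single kernel has to serve short and long monomials at once. Consider the weights $(w_0,w_2,w_4)=(\frac14,\frac12,\frac14)$. The minimum of the right-hand side of (7) over all real $c$ is then exactly $2\lambda^2$ for every $\lambda$. These weights thus treat all lengths alike, and they suggest the margin $\sqrt2/n$. The embedding below adds small weights in degrees one and three.

THEOREM 5.2. *For all $n\ge1$,*

$$\frac{\sqrt2}{n+1}\le\gamma_{\rm hom}(\mathrm{MONOMIALS}_n)\le\sqrt{\frac2{n^2-\frac n6+2}}<\frac{\sqrt2}{n-\frac1{12}}\ .$$

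*Proof.* The last inequality is immediate. We prove the other two separately.

**Claim 1:** There is a homogeneous embedding with margin $\sqrt2/(n+1)$.

For $n\le3$ the trivial embedding of Ben-David, Eiron and Simon (2002) suffices. It has orthonormal points $u_x$ and margin $2^{-n/2}$.

Let $n\ge4$, and put

$$N=(n-1)(n+5)\ ,\qquad(\kappa_0,\kappa_1,\kappa_2,\kappa_3,\kappa_4)=\Big(\frac N8,\ 1,\ \frac12,\ \frac6N,\ \frac3N\Big)\ .$$

The vectors $a_x=(\sqrt{\kappa_{|S|}}\,x^S)_{|S|\le4}$ have squared norm

$$Z=\frac N8+\frac{n(n+3)}4+\frac{n(n-1)(n-2)(n+5)}{8N}=\frac{n^2+2n}2-\frac58\ .$$

A polynomial $f(x)=\sum_{|S|\le4}\hat f_Sx^S$ can be written as $\langle a_x,b\rangle$, where $b$ has squared norm

$$\|f\|_\kappa^2:=\sum_S\hat f_S^{\,2}/\kappa_{|S|}\ .$$

For each monomial we will give a polynomial $f$ with $\|f\|_\kappa^2\le1+2/N$ that equals $1$ on the satisfying instances and is at most $-1$ on the others. The claim then follows from (3), because $2Z\le N$ and so

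$$Z\Big(1+\frac2N\Big)\le Z+1<\frac{(n+1)^2}2\ .$$

For $l=0,1,2$ take $f=1$, $f=e_1$ and $f=\frac12(e_1+e_2-1)$. Their squared norms are $8/N$, $1$ and $1+2/N$.

For $l\ge3$ let

$$t=\frac{l(l-2)}N\in(0,1)\ ,\qquad\alpha=\frac{1-t}{1+t}\ ,\qquad\beta=\frac{2t}{1+t}\ ,$$

and take

$$f=\alpha\left(\frac{e_1+e_2}l-\frac{l-1}2\right)+\beta\left(\frac{e_3+e_4}{\binom l3}-\frac{l-3}4\right)\ .$$

We first check the values of $f$. On satisfying instances, $e_1+e_2=\binom{l+1}2$ and $e_3+e_4=\binom{l+1}4$. Violating one literal lowers these sums by $2l$ and $2\binom l3$. Since $\alpha+\beta=1$, we get $f=1$ at $s=l+1$ and $f=-1$ at $s=l-1$.

By (4), $f=g(s^2)$ for a convex quadratic polynomial $g$, and

$$g\big((l-1)^2\big)-g(0)=\frac{(l-1)^2}{2l(1+t)}\left(1-\frac{l(5l-1)}{N(l-1)}\right)\ .$$

This is nonnegative, because

$$\frac{l(5l-1)}{l-1}=5l+4+\frac4{l-1}\le5n+6\le N\ .$$

Convexity gives $g\le-1$ on $[0,(l-1)^2]$. So $f\le-1$ on all instances that do not satisfy the monomial.

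We now compute the norm. The constant term of $f$ is $-\frac{l-1-2t}{2(1+t)}$. The terms of degrees one and two contribute $\alpha^2$ to $\|f\|_\kappa^2$. The terms of degrees three and four contribute

$$\frac{\beta^2}{\binom l3^2}\left(\frac N6\binom l3+\frac N3\binom l4\right)=\frac{\beta^2}{2t}\ .$$

Using $(l-1-2t)^2\le(l-1)^2=Nt+1$ we obtain

$$\|f\|_\kappa^2=\frac{\frac2N(l-1-2t)^2+(1-t)^2+2t}{(1+t)^2}\le\frac{(1+t)^2+\frac2N}{(1+t)^2}\le1+\frac2N\ .$$

**Claim 2:** Every homogeneous embedding with margin $\gamma$ satisfies

$$261\Big(n^2-\frac n6+2\Big)\gamma^2\le507+15\,(w_0+w_2+w_4)\le522\ . \tag{10}$$

We add $3900$ times inequality (7) for $(\lambda,c)=(39^{-1/2},\frac1{10})$ to $483$ times inequality (7) for $(\lambda,c)=(3^{-1/2},1)$. The result is

$$\Big(261n^2+\big(80\sqrt{39}-161\sqrt3-261\big)n+522\Big)\gamma^2\le\sum_jT_jw_j\ ,$$

where

$$T_j=(10j-1)^2\,39^{1-j/2}+161\,(j-1)^2\,3^{1-j/2}\ .$$

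The coefficient of $n$ on the left is larger than $-41$, and hence larger than $-261/6$. On the right we have $T_0=T_2=T_4=522$, and

$$T_1=81\sqrt{39}<506\ ,\qquad T_3=\frac{841}{\sqrt{39}}+\frac{644}{\sqrt3}<507\ ,\qquad T_5=\frac{2401}{39\sqrt{39}}+\frac{2576}{3\sqrt3}<506\ .$$

Both summands of $T_j$ decrease for $j\ge5$, since $(59/49)^2<\sqrt{39}$ and $(5/4)^2<\sqrt3$. Thus $T_j<507$ for all $j\notin\{0,2,4\}$. Together with $\sum_jw_j\le1$ this proves (10). □

## 6. The Optimal Kernels

We now examine equality in the upper bounds. For arbitrary half spaces it determines the points $u_x$ up to an isometry.

THEOREM 6.1. *Let $n\ge2$. Every embedding of $\mathrm{MONOMIALS}_n$ with the optimal margin $\gamma_n=2/\sqrt{n(n+3)}$ has the kernel*

$$\langle u_x,u_{x'}\rangle=\frac{\langle x,x'\rangle^2+4\langle x,x'\rangle-n}{n(n+3)}\ .$$

*Proof.* The first bound in (9) gives $w_1\ge4/(n+3)$, so the second must be an equality. Since $\psi_j<\psi_2$ for $j\notin\{1,2\}$, this forces $w_1+w_2=1$. Now (5) with $l=n$ and $c=0$ reads $n^2\gamma_n^2\le4-3w_1$. Hence

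$$w_1=\frac4{n+3}\ ,\qquad w_2=\frac{n-1}{n+3}\ ,$$

and all other weights vanish.

With these weights, (5) for $c=0$ is an equality for every $l$. So (6) holds with equality for every nonempty monomial. This means that $\|d_m\|=l\gamma_n$, that $v_m=d_m/\|d_m\|$, and that $\langle u_x,v_m\rangle$ is constant on the instances that satisfy $m$.

We apply these facts to short monomials. Different letters denote different indices.

- Length one gives $\|\hat u_i\|=\gamma_n$.
- Length two gives $\|\sigma_i\hat u_i+\sigma_j\hat u_j+2\sigma_i\sigma_j\hat u_{ij}\|=2\gamma_n$ for all signs. Hence $\hat u_i,\hat u_j,\hat u_{ij}$ are pairwise orthogonal and $\|\hat u_{ij}\|^2=\gamma_n^2/2$.
- For $I=\{h,i,j\}$, the coefficient of $\sigma_i\sigma_j$ in $\|d_m\|^2$ must vanish. This gives $\langle\hat u_{hi},\hat u_{hj}\rangle=0$.
- For $g,h\notin I$, the coefficient of $x_gx_h$ in the restriction of $\langle u_x,v_m\rangle$ to the satisfying instances must vanish. So $\langle\hat u_{gh},d_m\rangle=0$. Lengths one and two give $\langle\hat u_{gh},\hat u_i\rangle=\langle\hat u_{gh},\hat u_{ij}\rangle=0$.

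The Fourier coefficients are therefore pairwise orthogonal, and

$$\langle u_x,u_{x'}\rangle=\gamma_n^2\Big(\sum_ix_ix_i'+\frac12\sum_{i<j}x_ix_i'x_jx_j'\Big)\ ,$$

which is the stated kernel. □

For homogeneous half spaces we prove an asymptotic statement. The *symmetrized kernel* $\bar K(x,x')$ of an embedding is the mean of $\langle u_{\pi x},u_{\pi x'}\rangle$ over all signed permutations $\pi$ of the variables.

THEOREM 6.2. *Suppose that for infinitely many $n$ we are given a homogeneous embedding of $\mathrm{MONOMIALS}_n$, and that the margins are $(\sqrt2-o(1))/n$. Then $(w_0,w_2,w_4)\to(\frac14,\frac12,\frac14)$, and uniformly in $x,x'$*

$$\bar K(x,x')=\frac14\left(1+\frac{\langle x,x'\rangle^2}{n^2}\right)^2+o(1)\ .$$

*Proof.* By (10), $w_0+w_2+w_4\to1$. Let $(\omega_0,\omega_2,\omega_4)$ be a limit point of these three weights. For fixed $0<\lambda<1$ the sequence $(j-c)^2\lambda^j$ is bounded, so we can pass to the limit in (7). With $t=\lambda^2$ we get

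$$2t\le\omega_0c^2+\omega_2\,t\,(2-c)^2+\omega_4\,t^2(4-c)^2\qquad(0<t<1,\ 0\le c\le1)\ . \tag{11}$$

For $c>0$ and $t=c/(4-c)$, this becomes

$$(1-2\omega_2)\big(c(4-c)-2\big)\ge0\ .$$

The second factor takes both signs on $(0,1]$. Hence $\omega_2=\frac12$, and (11) is an equality for these pairs $(t,c)$.

In particular, for $t=\frac17$ the right-hand side of (11) has a minimum at $c=\frac12$. Its derivative vanishes there, which gives $14\omega_0=3+2\omega_4$. Since $\omega_0+\omega_4=\frac12$, we get $\omega_0=\omega_4=\frac14$.

Finally, $\bar K(x,x')=\sum_jw_jK_j(x,x')$, where $K_j(x,x')$ is the mean of $x^Sx'^S$ over the sets of size $j$. We have $|K_j|\le1$. For fixed $j$, comparing sampling with and without replacement gives $K_j(x,x')=(\langle x,x'\rangle/n)^j+O(1/n)$. The formula for $\bar K$ follows. □

Embeddings by polynomials of degree at most three have $w_4=0$. So there is an $\varepsilon>0$ such that their homogeneous margin is at most $(\sqrt2-\varepsilon)/n$ for all large $n$.

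## 7. Attributes with Several Values

Let the instances be the elements of $\{1,\dots,r\}^n$, where $r\ge2$, and let the concepts be all conjunctions of conditions $x_i=\sigma_i$. For $r=2$ these are the monomials. For $n=1$ they are the $r$ singletons together with the empty conjunction. In that case the next theorem gives the value $\frac12+\frac1{2(r-1)}$ found by Ben-David, Eiron and Simon (2002).

THEOREM 7.1. *The optimal margin of this class for arbitrary half spaces is*

$$\frac r{(r-1)\sqrt{n(n+3)}}\ .$$

*Proof.* Let $\delta=r/(r-1)\le2$. Represent the $r$ values by the vertices of a regular simplex, that is, by unit vectors with pairwise scalar products $1-\delta$. In (8), replace $x_i$ and $\sigma_i$ by these vectors, and replace products by tensor products. Then $u_x$ and $v_m$ are still unit vectors. If $x$ violates $\nu$ of the $l$ conditions, then

$$\langle u_x,v_m\rangle=\frac{\gamma_n}l\left(\binom{l+1}2-\delta l\nu+\delta^2\binom\nu2\right)\ .$$

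From $\nu=0$ to $\nu=1$ the bracket drops by $\delta l$. For $\nu\ge1$ it lies below its value at $1$ by $\delta(\nu-1)(l-\delta\nu/2)\ge0$. So we obtain the margin $\delta\gamma_n/2$.

For the upper bound, use the orthogonal decomposition $u_x=\sum_Su^S(x)$, in which $u^S$ depends only on the variables in $S$ and has mean zero in each of them (O'Donnell, 2014, Chapter 8). Let $w_j$ be the sum of the mean squared norms of the $u^S$ with $|S|=j$. Replacing a variable in $S$ by a random different value multiplies $u^S$, on average, by $1-\delta$. In the proof of Theorem 3.1 we therefore get

$$\mu^+-\mu^-=\frac\delta l\sum_{S\subseteq I}|S|\,u^S(\sigma)\ .$$

Hence (5) holds for $c=0$ with $2\gamma/\delta$ in place of $\gamma$. The upper bound in Theorem 4.1 used only these inequalities and $\sum_jw_j\le1$. It follows that $2\gamma/\delta\le\gamma_n$. □

## 8. Monotone Monomials

We identify a monotone monomial with its set $y$ of variables, and an instance with its set $x$ of false variables. The resulting matrix $\mathrm{DISJ}_n$ has entry $1$ exactly if $x\cap y=\emptyset$. Without negations we cannot average over signs as in Theorem 3.1, and we do not obtain the exact constant. We can show that it is strictly larger than $\sqrt2$.

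THEOREM 8.1. *As $n\to\infty$,*

$$\frac{64}{41}-o(1)\le n\,\gamma_{\rm hom}(\mathrm{DISJ}_n)\le\frac{27}{16}+o(1)\ .$$

*Proof.* We identify sets with their characteristic vectors. For the lower bound let $\nu=|x\cap y|$ and

$$F_{xy}=1-2\nu+\frac{\nu(\nu-1)}{|x|}+\frac{\nu(\nu-1)}{|y|}\ ,$$

where $0/0=0$. Then $F_{xy}=1$ for $\nu=0$. For $\nu\ge1$ we have $F_{xy}+1=(\nu-1)\big(\frac\nu{|x|}+\frac\nu{|y|}-2\big)\le0$. So (3) applies.

The matrices $\nu/|x|=\langle x/|x|,y\rangle$ and $\nu/|y|$ have factorization norm at most $\sqrt n$. It therefore suffices to show that $H_{xy}=-2\nu+\nu^2/|x|+\nu^2/|y|$ has factorization norm at most $41n/64$.

Put $p=|x|/n$, $q=|y|/n$, $\bar p=1-p$ and $\bar q=1-q$. Let $\xi_x$ be the unit vector in the direction of $x-(p,\dots,p)$, or zero if this difference vanishes. Define $\xi_y$ likewise, and let $\rho=\langle\xi_x,\xi_y\rangle$. Then $\nu/n=pq+\sqrt{p\bar pq\bar q}\,\rho$, and

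$$\frac{H_{xy}}n=-pq\,(\bar p+\bar q)-\sqrt{p\bar pq\bar q}\,\big((1-2p)+(1-2q)\big)\,\rho+\bar p\bar q\,(p+q)\,\rho^2\ .$$

Write each of the three terms as a scalar product, using $a+b=\frac12\langle(2a,1),(1,2b)\rangle$ and $\rho^j=\langle\xi_x^{\otimes j},\xi_y^{\otimes j}\rangle$, and concatenate the vectors. The vector for $x$ has squared norm at most

$$\frac{p^2(1+4\bar p^2)+p\bar p\,(1+4(1-2p)^2)+\bar p^2(1+4p^2)}2=\frac{1+3p\bar p-8(p\bar p)^2}2\le\frac{41}{64}\ .$$

The same holds for $y$, which proves the lower bound.

For the upper bound, take a homogeneous embedding with margin $\gamma$. For $0\le\varepsilon\le\frac13$, draw the pairs $(x_i,y_i)$ independently, giving $11$, $10$, $01$, $00$ the probabilities $\varepsilon$, $\frac13-\varepsilon$, $\frac13-\varepsilon$, $\frac13+\varepsilon$. Let $G(\varepsilon)$ be the mean of $\langle u_x,v_y\rangle$.

Each bit has mean $\frac13$, and the correlation of $x_i$ and $y_i$ is $(9\varepsilon-1)/2$. Expand $u_x$ and $v_y$ in the orthonormal basis formed by the products of the standardized bits. This gives

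$$G(\varepsilon)=\sum_jb_j\Big(\frac{1-9\varepsilon}2\Big)^j\ ,\qquad\sum_j|b_j|\le1\ ,$$

where the bound follows from Parseval's identity and the Cauchy–Schwarz inequality. Consequently

$$-\frac29G'(0)-\frac23G(0)-\frac1{12}G\big(\tfrac13\big)=\sum_jb_j\left(\frac{2j-\frac23}{2^j}-\frac{(-1)^j}{12}\right)\le\frac34\ . \tag{12}$$

Indeed, the last bracket is $-\frac34$ for $j=0$ and $\frac34$ for $j=1,2,3$, and its absolute value is at most $\frac7{12}$ for $j\ge4$.

We now bound the left-hand side of (12) from below. For $\varepsilon=\frac13$ we have $x=y$, so $G(\frac13)\le(\frac23)^n$. At $\varepsilon=0$, the derivative of the probability of a pair $(x,y)$ is

- $0$, if $|x\cap y|\ge2$;
- $3^{1-n}$, for each of the $n3^{n-1}$ pairs with $|x\cap y|=1$;
- $3^{1-n}(n-2R)$ with $R=|x|+|y|$, if $x\cap y=\emptyset$.

Writing $\mathrm E$ for the mean over the $3^n$ disjoint pairs, we obtain

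$$-\frac29G'(0)-\frac23G(0)\ge\frac29n\gamma+\frac23\,\mathrm E\big[(2R-n-1)\langle u_x,v_y\rangle\big]\ .$$

Here $R$ is binomial with parameters $n$ and $\frac23$. So $2R-n-1$ has mean $\frac n3-1$ and is negative with exponentially small probability. Since $\gamma\le\langle u_x,v_y\rangle\le1$ on disjoint pairs, the last mean is at least $(\frac n3-1)\gamma-o(1)$. Now (12) gives $\frac29(2n-3)\gamma\le\frac34+o(1)$, as required. □

## 9. Conclusion and Open Problems

Although monomials are linearly separable, their best kernel is not linear. With arbitrary half spaces it is quadratic and has margin $2/\sqrt{n(n+3)}$. With homogeneous half spaces it is asymptotically quartic and has margin $\sqrt2/n+O(1/n^2)$.

We have no exact formula in the homogeneous case. Theorem 5.2 confines $\sqrt2/\gamma_{\rm hom}-n$ to the interval $[-\frac1{12},1]$, and we have not determined whether this sequence converges.

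For set disjointness the leading constant lies between $1.56$ and $1.69$. Finding its value seems to require choosing a kernel on each layer of the cube and matching these kernels across the layers.
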